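# Adversarial Attacks on Influence Maximization with Non-Uniform Thresholds: A Convexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of reducing the influence of a given seed set by deleting a limited number of nodes and edges. Under the linear threshold model with uniformly distributed thresholds, the influence reduction is known to be submodular. We ask which other threshold distributions keep the problem tractable. We prove that the influence reduction is submodular on every directed graph whenever the local activation functions are supermodular. This gives a $(1-1/e-\varepsilon)$-approximation for every convex threshold distribution function $F$. Conversely, for every continuous non-convex $F$, some ratio strictly below $1-1/e$ is NP-hard to achieve. If $F$ does not dominate the uniform distribution in the hazard rate order, every constant ratio is NP-hard to achieve.

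## 1 Introduction

Influence maximization asks for a few seed nodes that start a large cascade in a social network [8]. In rumor control and similar applications the seeds are already in place, and the goal is to contain them. Sun, Rui and Chen [15] formulate this as *adversarial attacks on influence maximization* (AdvIM). The attacker deletes at most $q_N$ nodes and $q_E$ edges so as to maximize the influence reduction $\rho_S(A)$. They prove that $\rho_S$ is submodular under the linear threshold (LT) model and obtain a $(1/2-\varepsilon)$-approximation.

Their proof rests on the fact that each active node has a unique live path from the seeds. That fact comes from the uniform distribution of the thresholds. It is lost for complex contagions [2], in which several active neighbors together have more effect than the sum of their separate effects. This raises the question of whether the guarantee depends on the paths at all, and if not, which threshold distributions support it.

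We model this as follows. Thresholds are drawn from a fixed continuous distribution function $F$ with $F(0)=0$ and $F(1)=1$. We say that $F$ satisfies **(HR)** if $(1-F(x))/(1-x)$ is nondecreasing on $[0,1)$. This is hazard rate dominance over the uniform distribution, and every convex $F$ satisfies it. Our results are summarized below.

| Threshold distribution | Approximability of AdvIM |
|---|---|
| $F$ convex | $1-1/e-\varepsilon$ is achievable; if $F$ is non-uniform, $1-1/e+\varepsilon$ is NP-hard |
| $F$ satisfies (HR), not convex | some constant $c_F<1-1/e$ is NP-hard |
| $F$ violates (HR) | every constant $c>0$ is NP-hard |

The first row contains all nondecreasing densities, for example $F(x)=x^2$, for which influence maximization itself is not submodular. The last row contains every density that is strictly decreasing near $1$, such as a truncated normal with its mode inside the interval. The middle row contains the density with values $2/3$, $1/3$ and $2$ on the three thirds of $[0,1]$.

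In summary, *our contributions* are: (a) proving that local supermodularity makes the influence reduction submodular in the general threshold model; (b) giving a $(1-1/e-\varepsilon)$-approximation for joint node and edge attacks in all such models; and (c) proving that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the convex distributions are exactly those that admit this ratio for every $\varepsilon>0$.

**Related Work.** Kempe et al. [8] introduced the LT and general threshold models. Khalil et al. [9] proved supermodularity of the influence under edge deletion in the LT model, for an objective summed over single sources. Later work treats a fixed seed set [13, 15, 17], and obtains $1-1/e-\varepsilon$ for node or edge attacks. These guarantees all assume uniform thresholds. Under the independent cascade model the objective is not submodular, and recent algorithms have data-dependent guarantees [3, 16]. Kuhlman et al. [10] give hardness results for blocking complex contagions with deterministic thresholds.

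The closest work in technique is that of Mossel and Roch [12]. They prove that submodular local functions make the spread submodular in the seed set. On acyclic graphs, our Theorem 1 can be obtained from theirs by exchanging the roles of active and inactive nodes. On graphs with cycles this exchange turns a least fixed point into a greatest one, so their theorem does not apply. We adapt their antisense coupling instead, and the idea of reflecting thresholds is theirs.

Amplifying a non-submodular local function into a logic gate was used for influence maximization by Li et al. [11] and by Schoenebeck and Tao [14]. In our reductions the gates must be built from an arbitrary $F$, and they must keep working when the attacker deletes some of their nodes.

## 2 Model and Problem Definition

**Diffusion Model.** Let $G=(V,E)$ be a directed graph with $n$ nodes and a seed set $S$. In the *general threshold model*, each node $v$ has a monotone local function $f_v:2^V\to[0,1]$ with $f_v(\emptyset)=0$, which depends only on the in-neighbors of $v$. Each node also has an independent threshold $\theta_v$, uniform on $(0,1]$.

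A set $Z$ *enables* $v$ if $\theta_v\le f_v(Z)$. The cascade starts from $S$ and adds enabled nodes until none is left. By monotonicity, the final set does not depend on the order of the additions. Its expected size is $\sigma(S,G)$.

In the *$F$-LT model*, the edges have nonnegative weights that sum to at most $1$ at each head. The thresholds have distribution function $F$, and a node becomes active when its active in-weight reaches its threshold. This is the general threshold model with
$$f_v(Z)=F\Big(\sum_{u\in Z}w(u,v)\Big).$$
The LT model is the case $F(x)=x$.

A set function $f$ is *supermodular* if $f(X)+f(Y)\le f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. It is *submodular* if $-f$ is supermodular.

**Adversarial Attacks.** An attack set $A$ consists of non-seed nodes and edges. A deleted node never becomes active. Deleting the edge $(u,v)$ removes $u$ from the argument of $f_v$.

**Definition 1 (AdvIM [15]).** The *influence reduction* of $A$ is $\rho_S(A)=\sigma(S,G)-\sigma(S,G\setminus A)$. The AdvIM task is to maximize $\rho_S(A)$ over attack sets with at most $q_N$ nodes and $q_E$ edges. The optimal value is denoted by $\mathrm{OPT}$.

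For $U\subseteq V\setminus S$, let $\Gamma(U,\theta)$ be the final set when only nodes of $U$ may be added. It is monotone in $U$. With $X=\Gamma(U,\theta)$, define the *reflected thresholds*
$$\theta^U_v=\begin{cases}1+f_v(X)-\theta_v,& v\in U\setminus X,\\ \theta_v,&\text{otherwise.}\end{cases}$$

**Lemma 1 (cf. [12, Lemma 3]).** *The vector $\theta^U$ has the same distribution as $\theta$, and $\Gamma(U,\theta^U)=\Gamma(U,\theta)$ almost surely.*

*Proof.* Fix $X$ with $S\subseteq X\subseteq S\cup U$. The event $\Gamma(U,\theta)=X$ is the intersection of two conditions. The first is that $X$ can be built from $S$ by adding enabled nodes, which involves only the thresholds inside $X$. The second is that $\theta_v\in(f_v(X),1]$ for every $v\in U\setminus X$. On this event the map $\theta\mapsto\theta^U$ reflects each of these intervals and changes no other coordinate. Up to a null set, it therefore maps the event onto itself and preserves measure. These events partition the probability space. ∎

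We can now prove the structural result on which the algorithm depends.

**Theorem 1.** *If every $f_v$ is supermodular, then $\rho_S$ is monotone and submodular on the joint set of non-seed nodes and edges.*

*Proof.* We first reduce to node attacks. Subdivide each edge $(u,v)$ by a new node with local function $\mathbb I\{u\in Z\}$, and let $f_v$ read this node in place of $u$. All local functions remain supermodular, and deleting the new node has the same effect as deleting the edge. Let $\varphi(Z)$ be the number of original nodes in $Z$. It suffices to prove that $\mathbb E[\varphi(\Gamma(U,\theta))]$ is monotone and supermodular in the surviving set $U$. Monotonicity is immediate.

Fix $U$ and $W$, and put $I=U\cap W$. Define
$$C=\Gamma(I,\theta),\quad X=\Gamma(U,\theta),\quad Y=\Gamma(W,\theta^I),\quad D=\Gamma(U\cup W,\theta^U).$$
By Lemma 1, these sets are distributed as the cascades in $I$, $U$, $W$ and $U\cup W$, respectively. The same lemma gives $C\subseteq Y$ and $C\subseteq X\subseteq D$ almost surely. We also discard the null event that some $\theta_v$ equals one of the finitely many values of $f_v$. We claim that
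$$X\cap Y=C\qquad\text{and}\qquad Y\subseteq D. \tag{1}$$

Since $C=\Gamma(I,\theta^I)$, the set $Y$ can be built from $C$ by adding nodes of $W$ that are enabled under $\theta^I$. We show by induction that every intermediate set $Z$ satisfies $Z\cap X=C$ and $Z\subseteq D$. This holds for $Z=C$. Let $v\in W\setminus Z$ be the next node, so that $\theta_v^I\le f_v(Z)$.

Suppose first that $v\notin U$. Then $v\notin X$, and $\theta_v^U=\theta_v^I\le f_v(Z)\le f_v(D)$. Hence $v\in D$.

Suppose next that $v\in U$. Then $v\in I\setminus C$, so $\theta^I_v=1+f_v(C)-\theta_v$. Since $Z\cap X=C$, supermodularity gives
$$1-\theta_v\le f_v(Z)-f_v(C)\le f_v(X\cup Z)-f_v(X). \tag{2}$$
As $f_v\le1$, this implies $\theta_v\ge f_v(X)$, and we have excluded equality. Thus $X$ does not enable $v$, and so $v\notin X$. It follows that $\theta^U_v=1+f_v(X)-\theta_v$. By (2), this is at most $f_v(X\cup Z)\le f_v(D)$, so $v\in D$. This completes the induction and proves (1).

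By (1),
$$\varphi(X)+\varphi(Y)\le\varphi(X\cup Y)+\varphi(X\cap Y)\le\varphi(D)+\varphi(C).$$
Taking expectations finishes the proof. ∎

The last step only needs $\varphi$ to be monotone and supermodular. The theorem therefore also holds for risk-averse costs, such as a nondecreasing convex function of the cascade size.

**Corollary 1.** *In the $F$-LT model, $\rho_S$ is submodular on every instance if and only if $F$ is convex.*

*Proof.* A convex function of a nonnegative weighted sum is supermodular, so convexity suffices by Theorem 1. For the converse, let three seeds point to one node with weights $x,h,h$. Submodularity on the two edges of weight $h$ gives $F(x)+F(x+2h)\ge2F(x+h)$. A continuous midpoint-convex function is convex. ∎

Submodularity of the spread in the seed set requires $F$ to be concave [12, Section 3]. The uniform distribution is thus the only one for which seeding and attacking are both always submodular.

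## 3 Approximation Algorithm for AdvIM

Reverse sampling as in [15] writes $\rho_S(A)$ as $c\cdot\Pr[A\cap P\neq\emptyset]$ for a random set $P$ and a constant $c>0$. No such representation exists for general convex $F$. To see this, take $F(x)=\max\{0,(3x-1)/2\}$, and let three seeds point to one node with weight $1/3$ each. Deleting one, two or three edges reduces the influence by $1/2$, $1$ and $1$. By inclusion–exclusion, $P$ would contain all three edges with probability $(3/2-3+1)/c<0$.

We therefore combine forward simulation with the continuous greedy method of Calinescu et al. [1]. Throughout this section the $f_v$ are supermodular and can be evaluated. As usual, we allow real arithmetic and uniform random reals.

### 3.1 Algorithm Framework

Let the candidate set $\mathcal C$ contain the non-seed nodes if $q_N\ge1$, and the edges if $q_E\ge1$. Put $N=|\mathcal C|$ and $q=q_N+q_E$. We assume $q\ge1$, $q_N\le|V\setminus S|$ and $q_E\le|E|$.

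For $x\in[0,1]^{\mathcal C}$, let $R_x$ contain each candidate $a$ independently with probability $x_a$. Write
$$\Phi(x)=\mathbb E[\rho_S(R_x)],\qquad g_a(x)=\mathbb E[\rho_S(R_x\cup\{a\})-\rho_S(R_x)].$$
Let $p_1=1-\prod_{v\notin S}(1-f_v(S))$ be the probability that $S$ enables some non-seed node. If $p_1=0$, every attack is optimal, so we assume $p_1>0$.

We use randomized pipage rounding [1]. Given a point $x$ of a matroid polytope, it returns in polynomial time an independent set $A$ with $\mathbb E[\rho_S(A)]\ge\Phi(x)$, provided $\rho_S$ is submodular. It does not evaluate $\rho_S$.

> **Algorithm 1** (accuracy parameters $0<\varepsilon<1/10$ and $\ell\ge1$).
> 1. Set $T=\lceil q/\varepsilon\rceil$, $\xi=\varepsilon p_1/(qN)$ and $x=0$.
> 2. Repeat $T$ times: estimate every $g_a(x)$ within $\pm\xi$, let $B$ consist of the $q_N$ nodes and $q_E$ edges with the largest estimates, and add $\mathbf 1_B/T$ to $x$.
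> 3. Round $x$ independently $\lceil\varepsilon^{-1}\ln(2n^\ell)\rceil$ times. Estimate $\rho_S$ of each result within $\pm\xi$, and return the best.

### 3.2 Conditioned Forward Sampling

The optimum can be exponentially small, so plain simulation does not give the required accuracy. Conditioning on the first activation removes this difficulty.

**Lemma 2.** *We have $\mathrm{OPT}\ge p_1/N$. Each estimate in Algorithm 1 can be computed, with failure probability at most $\delta$, from $O((nqN/\varepsilon)^2\log(2/\delta))$ simulations.*

*Proof.* Deleting all of $\mathcal C$ stops the cascade, so $\rho_S(\mathcal C)\ge p_1$. By Theorem 1, some single candidate has reduction at least $p_1/N$, and it is a feasible attack.

Let $\mathcal E$ be the event that $S$ enables some non-seed node in the original graph. Outside $\mathcal E$, nothing is activated under any attack. Each quantity to be estimated therefore equals $p_1$ times the conditional expectation, given $\mathcal E$, of a difference of two cascade sizes. With shared thresholds this difference lies in $[0,n]$, and Hoeffding's inequality gives the bound.

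To sample thresholds given $\mathcal E$, order the non-seed nodes as $v_1,v_2,\dots$. Choose the first enabled node to be $v_i$ with probability $f_{v_i}(S)\prod_{j<i}(1-f_{v_j}(S))/p_1$. Then draw $\theta_{v_j}$ uniformly above $f_{v_j}(S)$ for $j<i$, uniformly below it for $j=i$, and without constraint for $j>i$. ∎

**Theorem 2.** *Algorithm 1 runs in time polynomial in $n$, $1/\varepsilon$ and $\ell$. With probability at least $1-n^{-\ell}$, its output $A$ satisfies $\rho_S(A)\ge(1-1/e-6\varepsilon)\,\mathrm{OPT}$. In particular, this holds in the $F$-LT model for every convex $F$.*

*Proof.* By Lemma 2, polynomially many simulations make all estimates accurate with probability at least $1-n^{-\ell}/2$. The same lemma gives $q\xi\le\varepsilon\,\mathrm{OPT}$.

Consider one iteration of Step 2, and let $A^*$ be an optimal attack that uses both budgets fully. Monotonicity and submodularity give $\sum_{a\in A^*}g_a(x)\ge\mathrm{OPT}-\Phi(x)$. Hence
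$$\sum_{a\in B}g_a(x)\ge(1-2\varepsilon)\mathrm{OPT}-\Phi(x).$$
Add each element of $B$ to $R_x$ independently with probability $1/T$. The resulting set is stochastically dominated by $R_{x+\mathbf 1_B/T}$. Counting only the outcomes in which exactly one element is drawn, we get
$$\Phi(x+\mathbf 1_B/T)-\Phi(x)\ge\frac{(1-1/T)^{q-1}}{T}\sum_{a\in B}g_a(x)\ge\frac{1-\varepsilon}{T}\sum_{a\in B}g_a(x).$$
After $T$ iterations,
$$\Phi(x)\ge(1-e^{-(1-\varepsilon)})(1-2\varepsilon)\mathrm{OPT}\ge(1-1/e-3\varepsilon)\mathrm{OPT}.$$

The final $x$ is an average of feasible sets of a partition matroid. Since a rounded set has value at most $\mathrm{OPT}$, each rounding reaches $\Phi(x)-\varepsilon\,\mathrm{OPT}$ with probability at least $\varepsilon$. All roundings fail with probability at most $n^{-\ell}/2$. The final selection loses at most $2\xi\le2\varepsilon\,\mathrm{OPT}$. ∎

## 4 Hardness of AdvIM

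**Theorem 3.** *Fix a continuous distribution function $F$ with $F(0)=0$ and $F(1)=1$. The following hold for AdvIM in the $F$-LT model, even on acyclic graphs with one seed, and both for node-only and for edge-only attacks.*

1. *If $F(x)<x$ for some $x$, then the ratio $1-1/e+\varepsilon$ is NP-hard for every $\varepsilon>0$. This includes every non-uniform convex $F$.*
2. *If $F$ is not convex, then some ratio $c_F<1-1/e$ is NP-hard.*
3. *If $F$ violates* (HR), *then every constant ratio $c>0$ is NP-hard.*

Call a node *safe* if it is never activated. Deleted nodes count as safe. Define
$$H(y)=1-F(1-y).$$
This function is continuous and nondecreasing, with $H(0)=0$ and $H(1)=1$. Convexity of $F$ is concavity of $H$, and (HR) says that $H(y)/y$ is nonincreasing. In an acyclic graph, given the states of the earlier nodes, an undeleted node with active in-weight $1-y$ is safe with probability $H(y)$.

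Let $\omega$ be a concave nondecreasing modulus of continuity of $H$. The reductions use finitely many rational constants that depend on $F$ and on the target ratio, so $F$ need not be computable.

### 4.1 Circuits That Withstand Attacks

A *base network* is an acyclic instance with a single seed $s$. The *value* of a non-seed base node is $1$ if it is safe and $0$ otherwise.

A *circuit* is an acyclic collection of gates. A gate has a nonempty set of inputs, which are non-seed base nodes or earlier gates. It also has a *type* $(\beta,\lambda)$, with $\beta,\lambda\ge0$ and $\beta+\lambda\le1$. Its value is
$$H(\beta+\lambda\cdot\text{average value of its inputs}).$$
The *outputs* are the gates that feed no other gate. For an attack $A$ on base nodes, let $\mathrm{Val}(A)$ be the expected average value of the outputs.

**Lemma 3.** *Fix a finite set of types, a depth bound $d$, and $\delta>0$. Given a base network, a circuit within these bounds, and a budget $k$ in unary, one can construct in polynomial time an acyclic instance containing the base network and an integer $M$ such that every attack $A$ on at most $k$ nodes satisfies*
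$$\big|\rho_S(A)/M-(\mathrm{Val}(A_0)-\mathrm{Val}(\emptyset))\big|\le\delta,$$
*where $A_0$ is the set of base nodes in $A$.*

*Proof.* Round each type down to a rational pair $(\beta',\lambda')$, changing each coordinate by at most $\zeta$. Replace each non-output gate by a block of $L$ nodes, and each output by a block of $L'\ge L$ nodes. Treat a base node as a block of size one.

Each node in the block of a gate receives weight $1-\beta'-\lambda'$ from $s$. It also receives total weight $\lambda'$ from the input blocks, split equally among the blocks and then equally within each block.

Given the earlier blocks, the undeleted nodes of a block are independently safe with probability $H(\beta'+\lambda'z)$, where $z$ is the average of the safe fractions of its input blocks. Let $e_i$ be the maximum, over gates of depth at most $i$, of the expected absolute difference between the safe fraction of the block and the value of the gate. Then $e_0=0$, and
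$$e_i\le\frac kL+\frac1{\sqrt L}+\omega(2\zeta+e_{i-1}).$$
The first term accounts for deletions and the second for sampling. The third follows from Jensen's inequality.

Since $d$ is fixed, a small constant $\zeta$ and a large constant multiple $L$ of $k+1$ give $e_d\le\delta/4$. This holds both under $A$ and under the empty attack.

Let $M$ be the total size of the output blocks. Choose $L'$ so that the other nodes number at most $\delta M/2$. The lemma follows because $\rho_S(A)$ is the increase in the expected number of safe nodes. ∎

A *chain* is a sequence of gates in which the first reads base nodes and each later gate reads only its predecessor. The value of a chain is the value of its last gate.

**Lemma 4.** *Suppose that $H(y)>y$ for some $y$. Then there are constants $\alpha\ge0$ and $\gamma>0$ with the following property. For all $r$ and $\delta>0$ there is a fixed sequence of types whose chain, on any nonempty set of at most $r$ base nodes, has value within $\delta$ of*
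$$\alpha+\gamma\cdot\mathbb I\{\text{some input is safe}\}.$$
*If $F$ violates* (HR), *the same statement holds with $\mathbb I\{\text{all inputs are safe}\}$ as the indicator.*

*Proof.* Let $z$ be the fraction of safe inputs. Superscripts on functions denote iteration.

For the first statement, let $(a,b)$ be a component of the open set $\{y:H(y)>y\}$. Then $H(a)=a$ and $H(b)=b$. Use one gate of type $(a,b-a)$, followed by $d-1$ gates of type $(0,1)$. The value is $H^d(a+(b-a)z)$. It equals $a$ when $z=0$. When $z\ge1/r$, it lies between $H^d(a+(b-a)/r)$ and $b$, and this lower bound increases to $b$ as $d\to\infty$. Take $\alpha=a$ and $\gamma=b-a$.

For the second statement, choose $0<y_1<y_2\le1$ with $H(y_1)/y_1<H(y_2)/y_2$. Let $\mu$ be the maximum of $H(y)/y$ on $[y_1,1]$, so that $\mu\ge1$. Put $h=H/\mu$. Then $h(0)=0$, $h(y_1)<y_1$, and $h$ has a fixed point above $y_1$. The component $(a,b)$ of $\{y:h(y)<y\}$ that contains $y_1$ therefore satisfies $h(a)=a$ and $h(b)=b$.

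Use one gate of type $(a,b-a)$, followed by $d-1$ gates of type $(0,1/\mu)$. The value is $\mu h^d(a+(b-a)z)$. It equals $\mu b$ when $z=1$. When $z\le1-1/r$, it lies between $\mu a$ and $\mu h^d(b-(b-a)/r)$, and this upper bound decreases to $\mu a$. Take $\alpha=\mu a$ and $\gamma=\mu(b-a)$. ∎

We call these *OR chains* and *AND chains*.

### 4.2 The Reductions

Write $\kappa=1-1/e$. We use two published gap theorems.

**Fact 1** (Feige [6]; see [5, Section 3.1] for the bounded-frequency form). *For every $\varepsilon>0$ there is $r$ such that the following is NP-hard. Given $k$ and a set system in which each element lies in at least one and at most $r$ sets, distinguish the case in which $k$ sets cover all elements (yes) from the case in which any $k$ sets cover at most a $\kappa+\varepsilon$ fraction (no).*

**Fact 2** ([4]). *There is $\eta>0$ such that the following is NP-hard. Given a 3-regular graph and $K$, distinguish independence number at least $K$ (yes) from independence number at most $(1-\eta)K$ (no).*

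*Proof of Theorem 3.* We treat node attacks first. In each part we apply Lemmas 3 and 4 with the same small constant $\delta$.

**Part 1.** Start from Fact 1. The base network has one node for each set, with an edge of weight $1$ from $s$. Such a node is safe exactly when it is deleted. Let $c(A)$ be the fraction of elements covered by the deleted set nodes.

Since $F(x)<x$ somewhere, we have $H(y)>y$ somewhere. For each element, build an OR chain on the sets that contain it. Every attack on at most $k$ nodes then satisfies
$$|\rho_S(A)/M-\gamma c(A)|\le3\delta.$$
Thus $\mathrm{OPT}/M\ge\gamma-3\delta$ in a yes instance, and $\mathrm{OPT}/M\le\gamma(\kappa+\varepsilon)+3\delta$ in a no instance. Both $\varepsilon$ and $\delta$ can be taken arbitrarily small.

**Part 2.** If (HR) fails, Part 3 applies. Otherwise $H(y)/y\ge H(1)=1$ for all $y>0$. Since $H$ is not concave, it is not the identity, and so OR chains exist.

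Choose an interval on which $H$ minus its chord takes a negative value. Let $y^*$ be the leftmost minimizer of this difference, which is an interior point. For small $\tau>0$, put $y_0=y^*-\kappa\tau$. The difference is strictly larger at $y_0$ than at $y^*$, and it is at least as large at $y_0+\tau$. Hence
$$H(y_0+\kappa\tau)<(1-\kappa)H(y_0)+\kappa H(y_0+\tau).$$
The nondecreasing function $\Psi(c)=H(y_0+\tau c)-H(y_0)$ therefore satisfies $0\le\Psi(\kappa)<\kappa\Psi(1)$.

Add to the circuit of Part 1 a single output gate that reads the ends of all the chains. Give it the type with $\lambda=\tau/\gamma$ and $\beta=y_0-\lambda\alpha$. This is a valid type for small $\tau$, because $\beta\to y^*\in(0,1)$ and $\lambda\to0$ as $\tau\to0$. Fix such a $\tau$. The value of the new gate is within $\omega(\delta)$ of $H(y_0+\tau c(A))$, so
$$|\rho_S(A)/M-\Psi(c(A))|\le\delta+2\omega(\delta).$$
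As $\varepsilon,\delta\to0$, the ratio of the no bound to the yes bound tends to $\Psi(\kappa)/\Psi(1)<\kappa$. Any $c_F$ strictly between these two numbers is therefore NP-hard.

**Part 3.** We first obtain a small constant gap and then raise it to a power. Take a 3-regular graph on $n_0$ vertices from Fact 2, and let $\iota$ be its independence number. Since $\iota\ge n_0/4$, we may assume $K\ge n_0/4$. Fix a rational $\nu$ such that $p=H(\nu)$ lies in $(0,1/11]$.

For each ordered pair $a=(u,v)$ of adjacent vertices, the base network has three nodes $t_a,m_a,h_a$ and the weighted edges
$$s\xrightarrow{\,1\,}t_a,\qquad t_a\xrightarrow{\,\nu\,}m_a,\qquad s\xrightarrow{\,1-\nu\,}m_a,\qquad m_a\xrightarrow{\,1\,}h_a.$$
The *group* of a vertex $u$ consists of the six nodes $t_{(u,v)}$ and $h_{(v,u)}$ with $v$ adjacent to $u$. The groups partition the $t$ and $h$ nodes.

A *test* is either a group or a single $t$ or $h$ node, so there are $7n_0$ tests. A test *passes* if all its nodes are safe. Let $W(A)$ be the expected number of tests that pass, and set the budget to $k=6K$.

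In a yes instance, delete the groups of an independent set of size $K$. This makes $6K$ singleton tests and $K$ group tests pass. Another $3K$ nodes $h_a$ are safe with probability $p$ each. Hence $W(A)\ge(7+3p)K$.

Now consider any attack on at most $6K$ base nodes. Replacing $m_a$ by $h_a$ changes no test, so we may assume that no $m_a$ is deleted. Let $U$ be the set of vertices whose whole group is deleted. Put $j=|U|\le K$, and let $e(U)$ be the number of edges inside $U$. At most $6(K-j)$ deleted nodes lie outside these groups.

An undeleted $t_a$ is never safe. An undeleted $h_a$ is safe with probability $p$ if $t_a$ is deleted, and with probability $0$ otherwise. The singleton tests therefore contribute at most
$$6K+p\big(3j-2e(U)+6(K-j)\big).$$
The group of a vertex outside $U$ passes with probability at most $p$, and only if it contains a deleted node. The group tests therefore contribute at most $j+6p(K-j)$. Adding the two bounds gives
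$$W(A)\le(7+3p)K-(1-9p)(K-j)-2p\,e(U).$$
We have $1-9p\ge2p$. Also $j-e(U)\le\iota$, because removing one endpoint of each edge inside $U$ leaves an independent set. Hence
$$W(A)\le(7+3p)K-2p\big(K-j+e(U)\big)\le(7+3p)K-2p(K-\iota). \tag{3}$$

Put $c(A)=W(A)/(7n_0)$, $c_0=(7+3p)K/(7n_0)$ and $\eta'=2p\eta/(7+3p)$. Note that $c_0\ge1/4$. A yes instance has an attack with $c(A)\ge c_0$. In a no instance, (3) gives $c(A)\le(1-\eta')c_0$ for every attack.

Fix a constant integer $b$. For each ordered $b$-tuple of tests, build an AND chain on their union, which has at most $6b$ nodes. Under any fixed attack, the states of the $t$ and $h$ nodes are mutually independent. Each test meets at most seven tests, so all but a $b^2/n_0$ fraction of the tuples consist of disjoint tests. The average probability that a whole tuple passes is thus within $b^2/n_0$ of $c(A)^b$. No test passes under the empty attack. Lemmas 3 and 4 now give, with $A_0$ the base part of $A$,
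$$\big|\rho_S(A)/M-\gamma\,c(A_0)^b\big|\le3\delta+\gamma b^2/n_0 .$$
Since $c_0^b\ge4^{-b}$, a small constant $\delta$ makes the ratio of the no bound to the yes bound at most $2(1-\eta')^b$ for all large $n_0$. Smaller graphs can be solved by enumeration. Choosing $b$ large proves Part 3 for node attacks.

**Edge attacks and decoding.** Every node deleted in the yes solutions above has exactly one in-edge, and deleting that edge has the same effect. Conversely, replacing each deleted edge by its head can only increase the influence reduction. The same gaps therefore hold for edge attacks.

Finally, the bounds apply to every attack. An attack whose value exceeds the no bound thus yields either $k$ sets covering more than a $\kappa+\varepsilon$ fraction or, through (3), an independent set larger than $(1-\eta)K$. Either can be extracted and checked in polynomial time. ∎

Theorems 2 and 3 together give the dichotomy. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, AdvIM in the $F$-LT model has a polynomial-time $(1-1/e-\varepsilon)$-approximation for every $\varepsilon>0$ if and only if $F$ is convex.

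## 5 Conclusion

We have determined which continuous threshold distributions allow AdvIM to be approximated within $1-1/e-\varepsilon$. The positive result needs only supermodular local functions, so it covers complex contagions for which no path or coverage representation exists.

Three points are not settled here. For non-convex distributions that satisfy (HR), we rule out $1-1/e$ but do not decide whether a smaller constant is achievable. Our matching lower bound for convex distributions does not cover the uniform one. Finally, Algorithm 1 is polynomial but much slower than reverse sampling, and a scalable version for all convex $F$ would need a different estimator.
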